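\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{Carlier's Inequality, Minty's Theorem and Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carlier's inequality, the strong Fitzpatrick inequality and the theorems of
Minty and Kirszbraun are statements about a flat indefinite metric. We prove
that they hold locally on a pseudo-Riemannian manifold if and only if the
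curvature is nonnegative on totally null planes. On a geodesically convex
manifold, Carlier's inequality holds globally, for all monotone sets and with
the Hilbert space constant, if and only if the curvature is nonnegative on
degenerate negative semidefinite planes. As an application, we obtain a
Kirszbraun theorem for differential inequalities with variable coefficients.
\end{abstract}

\section{Introduction}

Consider a maximally monotone operator $T$ on a Hilbert space $H$, whose inner
product we denote by a dot. Its \emph{Fitzpatrick function} \cite{F} is
determined by
\begin{equation*}
F_T(x,v)-x\cdot v=\sup_{(y,w)\in\gra T}-(x-y)\cdot(v-w).
\end{equation*}
Carlier \cite{C} bounded this gap from below by
$\lambda^{-1}|x-(I+\lambda T)^{-1}(x+\lambda v)|^2$, for every $\lambda>0$.
Burachik and Mart\'{\i}nez-Legaz \cite{BM} showed that, even in a reflexive
Banach space, the identity may be replaced by any maximally monotone $B$ that is
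strongly monotone with constant $c$ and has a finite Fitzpatrick function. For
single valued $B$ their inequality reads
\begin{equation}
F_T(x,v)-x\cdot v\geq\frac{c}{\lambda}\,
|x-(B+\lambda T)^{-1}(Bx+\lambda v)|^2. \label{BML}
\end{equation}
In Hilbert spaces they deduced the \emph{strong Fitzpatrick inequality}
\begin{equation}
F_T(x,v)-x\cdot v\geq\tfrac12\dist((x,v),\gra T)^2, \label{SF}
\end{equation}
which Voisei and Z\u{a}linescu \cite{VZ} had proved with $\frac14$. The constant
$\frac12$ has since been obtained in reflexive spaces \cite{CM} and for
operators of type (NI) \cite{Y}.

These results have a geometric reading (see \cite{S} for this point of view).
The form $2x\cdot v$ is an indefinite metric on $H\times H$, and the resolvent
in \eqref{BML} locates the point where $\gra T$ meets the negative definite
surface
\begin{equation}
\{(y,\,v+(Bx-By)/\lambda):y\in H\}. \label{surface}
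\end{equation}
Thus \eqref{BML} says that this surface need not be flat. Our purpose is to
find out exactly how the metric itself may be curved.

Let $(M,g)$ be a smooth pseudo-Riemannian manifold of finite dimension $n=p+q$,
with $p\geq1$ positive and $q\geq1$ negative directions, and write
$\ip{\cdot}{\cdot}$ for $g$. A vector $u$ is \emph{timelike} if $\ip uu<0$ and
\emph{null} if $\ip uu=0$. Recall from \cite[Chapter 5]{O} that an open set $U$
is \emph{convex} if it is a normal neighborhood of each of its points. Any
$z,y\in U$ are then joined by a unique geodesic $[0,1]\to U$, whose initial
velocity $\log_zy$ depends smoothly on $(z,y)$. The function
\begin{equation*}
\sigma(z,y):=\tfrac12\ip{\log_zy}{\log_zy}
\end{equation*}
is symmetric, and its gradient in $z$ is $-\log_zy$. We call a nonempty set
$S\subset U$ \emph{monotone} if $\sigma\geq0$ on $S\times S$, and
\emph{maximally monotone} if no larger subset of $U$ is monotone. Its
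\emph{Fitzpatrick gap} and its \emph{polar} (cf.\ \cite{MS}) are
\begin{equation*}
\Phi_S(z):=\sup_{y\in S}-\sigma(z,y),\qquad
S^\circ:=\{z\in U:\Phi_S(z)\leq0\}.
\end{equation*}
So $S^\circ$ consists of the points that can be added to $S$, and $S$ is
maximally monotone exactly when $S^\circ=S$. The role of \eqref{surface} is
played by a \emph{transversal}, that is, a connected $q$-dimensional
submanifold $\Sigma\subset U$ on which $g$ is negative definite. We denote by
$d_\Sigma$ the Riemannian distance of $-g|_\Sigma$. Submanifolds have no
boundary.

Several classical notions are of this kind. For $g=2\,dx\cdot dv$ we recover
monotone operators, whose maximal graphs are Lipschitz manifolds by Minty's
theorem \cite{M}. For a product $X\times Y$ of Riemannian manifolds with
$g=g_X-g_Y$, monotone sets are graphs of $1$-Lipschitz maps, which are extended
by the theorems of Kirszbraun \cite{K} and of Lang and Schroeder \cite{LS}. For
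$q=1$ they are the achronal sets of general relativity \cite{P}; see \cite{T}
for causality in higher signature.

Put $\K(\xi,u):=\ip{R(\xi,u)u}{\xi}$, with the sign of the curvature tensor for
which $\K\geq0$ on a round sphere. The answer to our question is given by the
two conditions
\begin{align}
\K(\xi,u)&\geq0\quad\text{whenever }\ip\xi\xi=\ip\xi u=0\text{ and }\ip uu=0,
\tag{$\mathrm{C}_0$}\label{C0}\\
\K(\xi,u)&\geq0\quad\text{whenever }\ip\xi\xi=\ip\xi u=0\text{ and }\ip uu<0.
\tag{$\mathrm{C}_-$}\label{Cm}
\end{align}
The first concerns \emph{totally null} planes, those on which $g$ vanishes. It
is conformally invariant, and it follows from the second by passing to the
limit.

Our main result, Theorem \ref{main}, states that \eqref{C0} is necessary and
sufficient for the local validity of Minty's theorem, of Kirszbraun's theorem
and of \eqref{SF}. There is no intermediate behavior: either \eqref{SF} holds
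on small balls with a constant tending to $\frac12$, or it fails with every
constant and every exponent below $4$, and some maximally monotone sets have
isolated points. We will also show that \eqref{Cm} is the exact condition for
Carlier's inequality to hold, with no loss in the constant, for all monotone
subsets of a convex manifold of any size.

Local statements will refer to an \emph{adapted chart} at a point $o$. By this
we mean coordinates $z=(z_+,z_-)\in\R^p\times\R^q$ centered at $o$ in which
$g_o=|dz_+|^2-|dz_-|^2$. From now on, dots, $|\cdot|$ and $\dist$ are Euclidean,
and $C$ denotes various constants, independent of $r$ and $S$. For small $r$ the
ball $U_r:=\{|z|<r\}$ is convex \cite{W}, its fibers
$\Sigma_a:=\{z\in U_r:z_+=a\}$ are transversals, and
\begin{equation}
\log_zy=y-z+O(|y-z|^2)\qquad(z,y\in U_r). \label{log}
\end{equation}
We always take $r$ so small that, as a consequence,
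\begin{equation}
|z_--y_-|\leq\tfrac12|z_+-y_+|\ \Rightarrow\ \sigma(z,y)\geq0\ \Rightarrow\
|z_--y_-|\leq2|z_+-y_+|. \label{lip}
\end{equation}
Finally, we put $\Omega_r:=\{a\in\R^p:|a|<r/10\}$.

Section \ref{S:hinge} reduces Carlier's inequality and Minty's theorem to an
inequality for triples of points. That inequality is derived from \eqref{Cm} in
Section \ref{S:global} and from \eqref{C0} in Section \ref{S:local}. Section
\ref{S:converse} shows that \eqref{C0} is necessary, and Section \ref{S:kirsz}
contains the application to differential inequalities.

\section{The case of a set with the hinge property\label{S:hinge}}

Let $U$ be convex. We say that a monotone set $S\subset U$ has the \emph{hinge
property} with constant $\kappa\in(0,1]$ if, for all $x,y\in S$ and $z\in U$,
\begin{equation}
\sigma(z,x)=\sigma(z,y)=-h<0\quad\Rightarrow\quad
\ip{\log_zx}{\log_zy}\leq-2\kappa h. \label{hinge}
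\end{equation}
A singleton always has it with $\kappa=1$. So does every monotone set in a flat
space, where $\sigma(x,y)=-2h-\ip{x-z}{y-z}$.

Assume \eqref{hinge}. As in the usual proofs of Kirszbraun's theorem, we will
minimize the worst violation of monotonicity, here with a penalty in the manner
of Ekeland \cite{E}. Let $\Sigma$ be a transversal, let $z\in\Sigma$ satisfy
$0<\Phi_S(z)<\infty$, and assume that the closed ball $\mathcal B$ of $\Sigma$
with center $z$ and radius $\rho:=\sqrt{2\Phi_S(z)/\kappa}$ is compact.

Suppose that $\mathcal B$ does not meet $S^\circ$. By compactness, there is a
finite set $E\subset S$ with $\Phi_E>0$ on $\mathcal B$. Choose
$0<\theta<\sqrt{\kappa/2}$ such that
\begin{equation*}
\min_{\mathcal B}\sqrt{\Phi_E}+\theta\rho>\rho\sqrt{\kappa/2}.
\end{equation*}
The right hand side is at least $\sqrt{\Phi_E(z)}$. Hence a minimizer $w$ of
$\sqrt{\Phi_E}+\theta d_\Sigma(z,\cdot)$ on $\mathcal B$ satisfies
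$d_\Sigma(z,w)<\rho$.

Put $h:=\Phi_E(w)$, and let $Q$ be the convex hull of the vectors $\log_wy$ with
$y\in E$ and $\sigma(w,y)=-h$. By \eqref{hinge}, $\ip vv\leq-2\kappa h$ for all
$v\in Q$. Let $\pi$ be the $g$-orthogonal projection onto $T_w\Sigma$, and let
$\|\cdot\|$ be the norm of $-g$ on that space. Since $\dim\Sigma=q$, the kernel
of $\pi$ is positive definite, so that
\begin{equation*}
\|\pi v\|^2\geq-\ip vv\geq2\kappa h\qquad(v\in Q).
\end{equation*}
Normalizing the element of least norm of $\pi Q$, we obtain a unit vector
$\zeta\in T_w\Sigma$ with $\ip v\zeta\leq-\sqrt{2\kappa h}$ for all $v\in Q$.
The gradient of $-\sigma(\cdot,y)$ at $w$ is $\log_wy$, so the one-sided
derivative of $\sqrt{\Phi_E}$ along $\zeta$ is at most
$-\sqrt{\kappa/2}<-\theta$. This contradicts the minimality of $w$, and we
arrive at the following form of Carlier's inequality.

\begin{theorem}
\label{carlier}Let $S\subset U$ have the hinge property with constant $\kappa$,
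let $\Sigma$ be a transversal, and let $z\in\Sigma$ satisfy
$0<\Phi_S(z)<\infty$. If the closed ball of $\Sigma$ with center $z$ and radius
$\sqrt{2\Phi_S(z)/\kappa}$ is compact (in particular, if $\Sigma$ is complete),
then there is $z'\in\Sigma\cap S^\circ$ such that
\begin{equation*}
\Phi_S(z)\geq\frac\kappa2\,d_\Sigma(z,z')^2.
\end{equation*}
\end{theorem}

When $H$ is finite dimensional and $B$ is smooth, the metric induced by $-g$ on
\eqref{surface} is at least $(2c/\lambda)|dy|^2$, and Theorem \ref{carlier}
gives \eqref{BML}. It also gives Minty's theorem.

\begin{corollary}
\label{minty}Let $S$ be maximally monotone in $U$ and have the hinge property.
If $U_r\subset U$ is a small ball of an adapted chart and $S$ meets $U_{r/10}$,
then $\{z\in S\cap U_r:z_+\in\Omega_r\}$ is the graph of a $2$-Lipschitz map
defined on all of $\Omega_r$. In particular, $S$ is a $p$-dimensional Lipschitz
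submanifold.
\end{corollary}

\begin{proof}
Fix $y\in S\cap U_{r/10}$ and a finite set $E$ with $y\in E\subset S$. Let $A$
be the set of those $a\in\Omega_r$ for which $\Sigma_a$ meets $E^\circ$. It
contains $y_+$. By \eqref{lip}, if $a\in\Omega_r$ and
$z\in\Sigma_a\cap E^\circ$, then $|z_-|\leq r/2$. Hence these intersections are
compact and $A$ is closed in $\Omega_r$. It is also open: if
$(a,b)\in\Sigma_a\cap E^\circ$ and $a'$ is close to $a$, then $\Phi_E(a',b)$ is
either nonpositive or small, and in the second case Theorem \ref{carlier}
applies to $E$ and $\Sigma_{a'}$. Thus $A=\Omega_r$.

As $E$ varies, the finite intersection property shows that $\Sigma_a$ meets
$S^\circ=S$ for every $a\in\Omega_r$. Uniqueness and the Lipschitz bound follow
from \eqref{lip}. For the last assertion, center the chart at a point of $S$.
\end{proof}

\section{The case of a convex manifold\label{S:global}}

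We need some standard facts about the Hessian $\Hs_{z,y}$ of $\sigma(\cdot,y)$
at $z$. Let $\gamma$ be the geodesic from $y$ to $z$ in the convex set $U$.
Identify the tangent spaces along $\gamma$ by parallel transport, so that
$\dot\gamma$ becomes the constant vector $u=-\log_zy$, and put
$\mathcal R(t)w:=R_{\gamma(t)}(w,u)u$. The solution of $J''+\mathcal RJ=0$,
$J(0)=0$, $J'(0)=I$ is invertible on $(0,1]$, by convexity. The operator
$A:=J'J^{-1}$ is self-adjoint for $g$, and
\begin{equation}
A'=-A^2-\mathcal R,\qquad A(t)=t^{-1}I+O(t),\qquad A(t)u=t^{-1}u.
\label{riccati}
\end{equation}
Moreover $\Hs_{z,y}=\ip{A(1)\,\cdot}{\cdot}$, and in particular
\begin{equation}
\Hs_{z,y}(u,\cdot)=\ip u\cdot. \label{radial}
\end{equation}

Comparison theorems for \eqref{riccati} in indefinite signature go back to
Andersson and Howard \cite{AH}, who assume a bound on all planes. The next
result needs null directions only.

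\begin{proposition}
\label{hess}Let $y\neq z$ and $\sigma(z,y)\leq0$. Assume that
$\ip{\mathcal R(t)\xi}{\xi}\geq0$ for all $t$ and all null $\xi\in u^\perp$.
Then $\Hs_{z,y}(\xi,\xi)\leq0$ for all null $\xi\in u^\perp$.
\end{proposition}

\begin{proof}
Let $W:=u^\perp$ if $u$ is timelike and $W:=u^\perp/\R u$ if $u$ is null. The
metric induces a nondegenerate form on $W$, and $A$ and $\mathcal R$ induce
self-adjoint operators satisfying the first two relations in \eqref{riccati}.
We may assume that $W$ contains a nonzero null vector. Choose coordinates on $W$
in which $\ip w{w'}=Gw\cdot w'$, with $G$ diagonal with entries $\pm1$, and set
\begin{equation*}
m(t):=\max\{\ip{A(t)w}{w}:|w|=1,\ \ip ww=0\}.
\end{equation*}
This function is locally Lipschitz on $(0,1]$, and $m(t)=O(t)$. At a maximizer
$w$, the vectors $w$ and $Gw$ are Euclidean orthonormal, so the Lagrange
multiplier rule gives
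\begin{equation*}
GAw=mw+\beta Gw,\qquad\beta=Aw\cdot w=t^{-1}+O(t)\geq-C.
\end{equation*}
It follows that $\ip{Aw}{Aw}=(mw+\beta Gw)\cdot(mGw+\beta w)=2\beta m$.
Therefore, wherever $m$ is differentiable,
\begin{equation*}
m'=\ip{A'w}{w}=-2\beta m-\ip{\mathcal Rw}{w}\leq-2\beta m.
\end{equation*}
Thus $m'\leq2Cm$ almost everywhere on $\{m>0\}$. Since $m(0+)=0$, Gronwall's
lemma yields $m(1)\leq0$.
\end{proof}

Assume now that \eqref{Cm} holds on $U$. If $u$ is timelike, the conclusion of
Proposition \ref{hess} improves to
\begin{equation}
\Hs_{z,y}(w,w)\leq C|\ip ww|\qquad(w\in u^\perp), \label{perp}
\end{equation}
with $C$ locally bounded on $\{\sigma<0\}$. To see this, split $w$ into its
positive and negative components in a $g$-orthonormal basis of $u^\perp$, and
shorten the longer component to the length of the other. In the Euclidean norm
of this basis, the resulting null vector $w'$ satisfies $|w'|\leq|w|$ and
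$|w|\,|w-w'|\leq|\ip ww|$. Since $\Hs_{z,y}(w',w')\leq0$, \eqref{perp} follows.

We claim that every monotone set has the hinge property with $\kappa=1$. Let
$\sigma(z,x)=\sigma(z,y)=-\ell^2/2$ with $\ell>0$, and suppose that
$\ip{\log_zx}{\log_zy}>-\ell^2$. We have to show that $\sigma(x,y)<0$. Let
$\eta$ be the geodesic from $z$ to $x$, and put
$\varphi(s):=\sigma(\eta(s),y)$. On the maximal initial interval where
$\varphi<0$, put $\tau:=\sqrt{-2\varphi}$. Then $\tau(0)=\ell$ and
$\tau'(0)>-\ell$.

With $u:=-\log_{\eta(s)}y$ we have $\ip uu=-\tau^2$ and
$\ip u{\dot\eta}=-\tau\tau'$. As $\ip{\dot\eta}{\dot\eta}=-\ell^2$, we can write
\begin{equation*}
\dot\eta=\frac{\tau'}{\tau}\,u+w,\qquad w\in u^\perp,\qquad
\ip ww=\tau'^2-\ell^2.
\end{equation*}
By \eqref{radial}, $\varphi''=-\tau'^2+\Hs_{\eta(s),y}(w,w)$. Hence
\eqref{perp} gives
\begin{equation*}
\tau\tau''=-\Hs_{\eta(s),y}(w,w)\geq-C\,|\tau'-\ell|\,|\tau'+\ell|.
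\end{equation*}
By Gronwall's lemma, applied on compact subintervals, $\tau'+\ell$ stays
positive. So $\tau(s)-\ell(1-s)$ increases strictly from the value $0$, and
$\tau$ cannot tend to $0$ at any $s\leq1$. Therefore
$\sigma(x,y)=\varphi(1)<0$, which proves the claim.

Conversely, suppose that \eqref{Cm} fails at $o\in U$ for some $\xi$ and $u$,
with $\ip uu=-1$. We use the standard expansion
\begin{equation}
\sigma(\exp_ov,\exp_ow)=\tfrac12\ip{v-w}{v-w}-\tfrac16\K(v,w)
+O((|v|+|w|)^5). \label{taylor}
\end{equation}
It holds in every signature, because in normal coordinates the metric is
$g_v(w,w)=\ip ww-\frac13\K(v,w)+O(|v|^3|w|^2)$ and the energy is stationary at
geodesics. Let $V$ be a small ball about the origin in a maximal negative
definite subspace containing $u$, so that $\Sigma:=\exp_oV$ is a transversal.
For small $t>0$ put
\begin{equation*}
x_\pm:=\exp_o(\pm t\xi),\qquad S:=\{x_+,x_-\},\qquad z:=\exp_o(tu).
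\end{equation*}
The set $S$ lies on a null geodesic, so it is monotone, and \eqref{taylor}
gives $0<\Phi_S(z)<t^2/2$. The radial curves of $\Sigma$ are geodesics of
$\Sigma$. Hence $d_\Sigma(z,o)=t$, and the closed ball of radius $t$ about $z$
is compact.

The function $v\mapsto\sigma(\exp_ov,x_+)+\sigma(\exp_ov,x_-)$ vanishes at $0$
together with its derivative. It equals $\ip vv$ when $t=0$, so it is strictly
concave on $V$ for small $t$. It is therefore negative for $v\neq0$, and
$\Sigma\cap S^\circ=\{o\}$. Thus the conclusion of Theorem \ref{carlier} fails
for $\kappa=1$. Together with Corollary \ref{minty}, this establishes our global
result.

\begin{theorem}
\label{global}For a convex pseudo-Riemannian manifold $U$, the following are
equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{Cm} holds on $U$.

\item[(b)] For every monotone $S\subset U$, every transversal $\Sigma$ and every
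$z\in\Sigma$ such that $0<\Phi_S(z)<\infty$ and the closed ball of $\Sigma$ with
center $z$ and radius $\sqrt{2\Phi_S(z)}$ is compact, there is
$z'\in\Sigma\cap S^\circ$ with
\begin{equation*}
\Phi_S(z)\geq\tfrac12\,d_\Sigma(z,z')^2.
\end{equation*}
\end{enumerate}
In that case every maximally monotone subset of $U$ is a $p$-dimensional
Lipschitz submanifold.
\end{theorem}

Condition \eqref{Cm} is vacuous when $q=1$. It also follows from the bound
$\K(v,w)\geq k(\ip vv\ip ww-\ip vw^2)$ studied in \cite{AH,AB}, whatever the
value of $k$. In particular, it holds when the curvature is constant.

\section{The case of nonnegative curvature on totally null planes\label{S:local}}

The geodesics in \eqref{hinge} are timelike, and \eqref{C0} says nothing
directly about them. We will compare them with nearby null geodesics. The point
is that the error is controlled by the inner products that appear in the
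differential inequality for $\varphi$, however close the two directions of the
hinge may be. The idea of trading an orthogonality constraint for lower order
terms is borrowed from optimal transport; see \cite{LV}.

\begin{proposition}
\label{localhinge}Assume \eqref{C0} and fix an adapted chart. For small $r$,
every monotone subset of $U_r$ has the hinge property in $U_r$ with constant
$1-Cr^2$.
\end{proposition}

\begin{proof}
For $z$ in a small closed ball about $o$ and small $u\in T_zM$, put
\begin{equation*}
\mathcal D_z(u):=\Hs_{z,\exp_z(-u)}-g_z.
\end{equation*}
This bilinear form depends smoothly on $(z,u)$. Since $\mathcal R=O(|u|^2)$, the
Jacobi equation gives $\mathcal D_z(u)=O(|u|^2)$, and hence
$\partial_u\mathcal D_z(u)=O(|u|)$. We first prove that
\begin{equation}
\mathcal D_z(u)(\xi,\xi)\leq C\left(|\ip uu|\,|\xi|^2+|\ip u\xi|\,|u|\,|\xi|
+|\ip\xi\xi|\,|u|^2\right) \label{defect}
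\end{equation}
for all $\xi$. Write $u=|u|e_1$ and $\xi=\alpha e_1+\beta e_2$, where $e_1,e_2$
are Euclidean orthonormal, and let
\begin{equation*}
\nu:=|\ip{e_1}{e_1}|+|\ip{e_1}{e_2}|+|\ip{e_2}{e_2}|.
\end{equation*}

As $g_z$ is nondegenerate, the map that sends a pair of vectors to its three
inner products is a submersion at every independent pair. The triples
$(z,e_1,e_2)$ form a compact set. So the implicit function theorem provides a
uniform $\nu_0>0$ such that, if $\nu\leq\nu_0$, there are $e_1',e_2'$ spanning a
totally null plane with $|e_i-e_i'|\leq C\nu$. Proposition \ref{hess} gives
$\mathcal D_z(|u|e_1')(e_2',e_2')\leq0$, and the bounds on $\mathcal D_z$ and
its derivative yield
\begin{equation*}
\mathcal D_z(u)(e_2,e_2)\leq C|u|^2\nu.
\end{equation*}
For $\nu>\nu_0$ the same estimate follows from $\mathcal D_z(u)=O(|u|^2)$.

By \eqref{radial}, $\mathcal D_z(u)(\xi,\xi)=\beta^2\mathcal D_z(u)(e_2,e_2)$.
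From $\beta e_2=\xi-\alpha e_1$ and $|\alpha|,|\beta|\leq|\xi|$ we get
\begin{equation*}
\beta^2\nu\leq3\left(|\ip{e_1}{e_1}|\,|\xi|^2+|\ip{e_1}{\xi}|\,|\xi|
+|\ip\xi\xi|\right),
\end{equation*}
and \eqref{defect} follows.

Now let $x,y,z\in U_r$ satisfy $\sigma(z,x)=\sigma(z,y)=-h<0\leq\sigma(x,y)$.
Let $\eta$ be the geodesic from $z$ to $x$ and
$\varphi(s):=\sigma(\eta(s),y)$, so that
\begin{equation*}
\varphi(0)=-h,\qquad\varphi'(0)=-\ip{\log_zx}{\log_zy},\qquad\varphi(1)\geq0.
\end{equation*}
Apply \eqref{defect} at $\eta(s)$ with $u=-\log_{\eta(s)}y$ and
$\xi=\dot\eta(s)$. Both vectors are $O(r)$, and $\ip uu=2\varphi$,
$\ip u\xi=\varphi'$, $\ip\xi\xi=-2h$. With $\delta:=Cr^2$ we obtain
\begin{equation*}
\varphi''\leq-2h+\delta\,(h+|\varphi|+|\varphi'|).
\end{equation*}
In other words, $L\varphi\leq-(2-\delta)h$ for the linear operator with bounded
measurable coefficients
\begin{equation*}
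L\psi:=\psi''-\delta(\sgn\varphi')\psi'-\delta(\sgn\varphi)\psi.
\end{equation*}

Let $\chi$ and $\psi_s$ be the solutions of the homogeneous equation with
$\chi(0)=1$, $\chi'(0)=0$ and $\psi_s(s)=0$, $\psi_s'(s)=1$. By Gronwall's
lemma, $\chi(1)=1+O(\delta)$ and $\psi_s(1)=(1-s)(1+O(\delta))\geq0$, with
absolute constants. Variation of constants gives
\begin{align*}
0\leq\varphi(1)&=-h\chi(1)+\varphi'(0)\psi_0(1)
+\int_0^1\psi_s(1)\,L\varphi(s)\,ds\\
&\leq\varphi'(0)\psi_0(1)-2h(1-O(\delta)).
\end{align*}
Hence $\varphi'(0)\geq2h(1-O(\delta))$, which is \eqref{hinge}.
\end{proof}

Let $S$ be maximally monotone in $U_r$, let $z\in U_r\setminus S$, and let
$\Sigma$ be the fiber through $z$. On $\Sigma$, the distance $d_\Sigma$ and the
Euclidean distance agree up to a factor $1+O(r)$. So, for a suitable $C$, the
inequality
\begin{equation}
\Phi_S(z)<(\tfrac12-Cr)(r-|z|)^2 \label{inside}
\end{equation}
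guarantees that the ball in Theorem \ref{carlier} is compact, with $\kappa$ as
in Proposition \ref{localhinge}. Then $\Sigma$ contains a point $z'$ of $S$.

The loss in $\kappa$ can now be removed. The singleton $\{z'\}$ has the hinge
property with constant $1$, its gap at $z$ is positive and at most $\Phi_S(z)$,
and by \eqref{lip} its polar meets $\Sigma$ only at $z'$. A second application
of Theorem \ref{carlier}, to this singleton, proves the first inequality below.

\begin{theorem}
\label{local}Assume \eqref{C0} and fix an adapted chart. Let $r$ be small, $S$
maximally monotone in $U_r$, and $z\in U_r$. If \eqref{inside} holds, then the
fiber $\Sigma$ through $z$ contains exactly one point $z'$ of $S$, and
\begin{equation*}
\Phi_S(z)\geq\tfrac12\,d_\Sigma(z,z')^2\geq(\tfrac12-Cr)|z-z'|^2.
\end{equation*}
Consequently, whether or not \eqref{inside} holds,
\begin{equation}
\Phi_S(z)\geq(\tfrac12-Cr)\dist(z,S\cup\partial U_r)^2. \label{SFr}
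\end{equation}
\end{theorem}

\section{A curvature characterization of the strong Fitzpatrick
inequality\label{S:converse}}

Suppose that \eqref{C0} fails at $o$. Then there is a totally null plane
$P\subset T_oM$ such that $\K(v,v')<0$ for all independent $v,v'\in P$. Fix an
adapted chart at $o$, which identifies $T_oM$ with $\R^p\times\R^q$, and a small
$r$. Let $v_1,v_2,v_3\in P$ be Euclidean unit vectors with sum $0$.

We first construct an isolated point. Take $2n$ rotated copies of this triple in
$P$, in such a way that no two of the $6n$ vectors are collinear, and multiply
them by a small $t>0$. By \eqref{taylor}, their images under $\exp_o$ lie in
$U_{r/10}$ and satisfy $\sigma>0$ pairwise.

Away from the origin, the null cone of $T_oM$ is a hypersurface with tangent
space $v^\perp$ at $v$, and $v^\perp+v'^\perp=T_oM$ for independent $v,v'$. So
the sum of three null vectors is a submersion at each of our triples. We can
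therefore perturb the triples within the null cone, keeping the preceding
properties, so that their sums become $\pm\varepsilon e_1,\dots,\pm\varepsilon
e_n$, where $\varepsilon>0$ and $(e_j)$ is the standard basis. Let $E$ be the
image of the perturbed vectors under $\exp_o$. Then $E\cup\{o\}$ is monotone,
whereas
\begin{equation*}
\Phi_E(z)=\max_{y\in E}\ip{\log_oy}{z}+O(|z|^2)\geq
\frac\varepsilon3\max_j|\ip{e_j}{z}|-O(|z|^2)>0
\end{equation*}
for small $z\neq0$. Hence \emph{$o$ is an isolated point of every monotone set
that contains $E\cup\{o\}$.}

Next we construct a large hole with a small gap. Let
$G:=\mathrm{diag}(I_p,-I_q)$. There is a Euclidean orthogonal decomposition
$T_oM=P\oplus GP\oplus L_+\oplus L_-$ with $L_+\subset\R^p$ and
$L_-\subset\R^q$. For $w=a+Gb+\zeta+\omega$, where $a,b\in P$, $\zeta\in L_+$
and $\omega\in L_-$, one has
\begin{equation*}
\ip ww=2a\cdot b+|\zeta|^2-|\omega|^2.
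\end{equation*}
The number $\mu:=-\K(v_i,v_j)/24>0$ is the same for all $i\neq j$. For
$0<\theta\leq\frac12$ and small $t>0$, consider the points
\begin{equation*}
y_i(\zeta):=\exp_o\left(t(v_i-\mu t^2Gv_i+\zeta)\right),\qquad
i=1,2,3,\quad\zeta\in L_+,\quad|\zeta|\leq\theta.
\end{equation*}
They lie in $U_{2t}$. By \eqref{lip}, $\sigma(y_i(\zeta),y_i(\zeta'))\geq0$. For
$i\neq j$, \eqref{taylor} and $|v_i-v_j|^2=3$ give
\begin{equation}
\sigma(y_i(\zeta),y_j(\zeta'))\geq t^4\left(-3\mu+4\mu-C(\theta+t)\right).
\label{sheets}
\end{equation}
Similarly, if $w=a+Gb+\zeta+\omega$ and $|w|\leq\theta$, then
\begin{equation}
\sigma(\exp_o(tw),y_i(\zeta))\leq t^2(a-v_i)\cdot b
-t^4\left(\mu-C(\theta+t)\right). \label{hole}
\end{equation}

Fix $\theta$ with $C\theta<\mu/2$, and let $t$ be small. By \eqref{sheets}, the
points $y_i(\zeta)$ form a monotone set. By \eqref{lip}, it remains monotone
when we add the annulus
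\begin{equation*}
Z:=\{z\in U_r:z_-=0,\ |z_+|\geq10t\}.
\end{equation*}
Let $S$ be any maximally monotone subset of $U_r$ that contains this union.
Since $|a|\leq\frac12$, the vector $a$ in \eqref{hole} belongs to the convex
hull of $v_1,v_2,v_3$, and so $(a-v_i)\cdot b\leq0$ for some $i$. Thus
$\exp_o(tw)\notin S$ whenever $|w|\leq\theta$.

To estimate the gap at $o$, let $y\in S$. If $|y_+|\geq10t$, comparing $y$ with
$(y_+,0)\in Z$ shows that $y_-=0$, so that $\sigma(o,y)\geq0$. Otherwise,
comparing $y$ with a nearest point of $Z$ shows that $|y|\leq30t$. The vectors
$u_i:=\log_oy_i(0)$ are timelike and add up to $0$, so in this case
\eqref{taylor} gives
\begin{equation*}
0\leq\frac13\sum_i\sigma(y,y_i(0))
=\sigma(o,y)+\frac16\sum_i\ip{u_i}{u_i}+O(t^4)\leq\sigma(o,y)+Ct^4.
\end{equation*}
We have found, for every small $t$, a maximally monotone $S\subset U_r$ with
\begin{equation}
\Phi_S(o)\leq Ct^4,\qquad\dist(o,S\cup\partial U_r)\geq\theta t/2.
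\label{quartic}
\end{equation}

We can now state the main result.

\begin{theorem}
\label{main}For a pseudo-Riemannian manifold $M$, the following are equivalent.
Statements (b)--(e) are required for every adapted chart at every point and for
all sufficiently small $r$.
\begin{enumerate}
\item[(a)] The curvature is nonnegative on totally null planes, that is,
\eqref{C0} holds.

\item[(b)] (Minty) Every maximally monotone subset of $U_r$ is a
$p$-dimensional Lipschitz submanifold.

\item[(c)] (Kirszbraun) Every monotone subset of $U_{r/10}$ is contained in a
monotone subset of $U_r$ which is the graph of a Lipschitz map
$\Omega_r\to\R^q$.

\item[(d)] (Strong Fitzpatrick inequality) Inequality \eqref{SFr} holds for all
maximally monotone $S\subset U_r$ and all $z\in U_r$.

\item[(e)] There are $c>0$ and $\alpha\in(0,4)$, possibly depending on $r$, such
that $\Phi_S(z)\geq c\dist(z,S\cup\partial U_r)^\alpha$ for all maximally
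monotone $S\subset U_r$ and all $z\in U_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every monotone set has a maximal extension, by Zorn's lemma. So (a) implies (b)
and (c), by Proposition \ref{localhinge} and Corollary \ref{minty}. It implies
(d) by Theorem \ref{local}, and (d) implies (e). If (a) fails, the set
$E\cup\{o\}$ contradicts (c), any maximal extension of it contradicts (b), and
\eqref{quartic} contradicts (e) as $t\to0$.
\end{proof}

\begin{remark}
Let $g=g_X-g_Y$, where $X$ and $Y$ are Riemannian of dimension at least $2$,
with sectional curvatures $K_X$ and $K_Y$. Then \eqref{C0} reads $K_Y\leq K_X$,
and \eqref{Cm} reads $K_Y\leq\min\{0,K_X\}$. In particular, the two conditions
differ on the product of two unit spheres. For such products the implication
from (a) to (c) is a local form of the theorem of Lang and Schroeder \cite{LS},
which also covers nonsmooth spaces. Their proof compares triangles in each factor
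with a model space, and a general metric has no such factors.
\end{remark}

\begin{remark}
Kim and McCann \cite{KM} identified the Ma--Trudinger--Wang condition of optimal
transport, whose necessity for regularity is due to Loeper \cite{L}, as a sign
condition on certain totally null planes of a metric of signature $(p,p)$.
Condition \eqref{C0} involves all totally null planes, in any signature.
\end{remark}

\section{A Kirszbraun theorem with variable coefficients\label{S:kirsz}}

For a Lipschitz map $f:\Omega_r\to\R^q$ with graph in $U_r$, consider the
differential inequality
\begin{equation}
g_{(a,f(a))}\text{ is positive semidefinite on the graph of }Df(a),
\text{ for a.e.\ }a. \label{pde}
\end{equation}
For the flat metric it says that $\|Df\|\leq1$. The next result holds without
any assumption on the curvature.

\begin{proposition}
\label{graphs}For small $r$, a map $f$ as above satisfies \eqref{pde} if and
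only if its graph is monotone.
\end{proposition}

\begin{proof}
If the graph is monotone, \eqref{log} gives the inequality in \eqref{pde} at
every point of differentiability. Conversely, assume \eqref{pde} and put
$\bar f(a):=(a,f(a))$. Then $f$ is $2$-Lipschitz. For fixed $z$ and $\xi_+$, the
function $\xi_-\mapsto g_z(\xi,\xi)$ is concave. Jensen's inequality along the
segment $[a,a']$ therefore gives
\begin{equation*}
g_{\bar f(a)}\left(\bar f(a')-\bar f(a),\bar f(a')-\bar f(a)\right)
\geq-C|a'-a|^3
\end{equation*}
for almost all pairs $(a,a')$, and by continuity for all of them. Hence every
Lipschitz curve $z(t)$ in the graph satisfies $\ip{\dot z}{\dot z}\geq0$ almost
everywhere.

Fix $a_0,b\in\Omega_r$, put $V(a):=\log_{\bar f(a)}\bar f(b)$, and solve
$\dot a=V(a)_+$ with $a(0)=a_0$. By \eqref{log}, $V(a)_+=b-a+O(|b-a|^2)$. For
$|a|\geq|b|$ this implies $a\cdot V(a)_+\leq(Cr-\frac12)|b-a|^2\leq0$. So the
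solution stays in a compact subset of $\Omega_r$ for all $t\geq0$, and
$|a(t)-b|\leq e^{-3t/4}|a_0-b|$.

Put $z(t):=\bar f(a(t))$ and $\varphi(t):=\sigma(z(t),\bar f(b))$. The vector
$\dot z-V$ is tangent to a fiber, so almost everywhere
\begin{equation*}
0\geq\ip{\dot z-V}{\dot z-V}\geq-2\ip{\dot z}{V}+\ip VV=2\varphi'+2\varphi.
\end{equation*}
It follows that $\varphi(0)\geq e^t\varphi(t)=O(e^{-t/2})$. Letting
$t\to\infty$, we get $\sigma(\bar f(a_0),\bar f(b))\geq0$.
\end{proof}

Combining Proposition \ref{graphs} with Theorem \ref{main}, we obtain a
criterion for interpolation by solutions of \eqref{pde}.

\begin{corollary}
\label{interp}Let $r$ be small. If a set $E\subset U_{r/10}$ lies on the graph
of a solution of \eqref{pde}, then $\sigma\geq0$ on $E\times E$. This two-point
condition is also sufficient, in every adapted chart and for all small $r$, if
and only if \eqref{C0} holds.
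\end{corollary}

As an example, consider maps of the plane whose Lipschitz bound depends on both
the point and the value:
\begin{equation}
\|Df(a)\|\leq e^{\phi(a,f(a))}, \label{variable}
\end{equation}
where $\phi$ is smooth and $\|\cdot\|$ is the operator norm. This is \eqref{pde}
for $g=e^{2\phi(a,b)}|da|^2-|db|^2$ on $\R^2\times\R^2$. A translation and a
dilation of $a$ give an adapted chart at any point.

The totally null planes are spanned by the vectors
$u_i=(e^{-\phi}e_i,e_i')$, $i=1,2$, where $(e_i)$ and $(e_i')$ are orthonormal
bases. Extend the $u_i$ as constant fields, and let subscripts refer to them.
Then
\begin{equation*}
\K(u_1,u_2)=\partial_1\partial_2g_{12}-\tfrac12\partial_1^2g_{22}
-\tfrac12\partial_2^2g_{11}+\ip{\nabla_1u_2}{\nabla_1u_2}
-\ip{\nabla_1u_1}{\nabla_2u_2}.
\end{equation*}
The first three terms add up to $-\sum_i(\phi_{ii}+2\phi_i^2)$. Since
\begin{equation*}
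\nabla_1u_2=\left(e^{-\phi}(\phi_1e_2+\phi_2e_1),0\right),\qquad
\nabla_iu_i=\left(2e^{-\phi}\phi_ie_i-e^{-2\phi}D_a\phi,\,D_b\phi\right),
\end{equation*}
each of the last two terms contributes $\sum_i\phi_i^2$. Hence
$\K(u_1,u_2)=-\phi_{11}-\phi_{22}$. Minimizing over the two bases, we conclude
that the two-point condition of Corollary \ref{interp} suffices for
\eqref{variable} if and only if
\begin{equation*}
e^{-2\phi}\Delta_a\phi+\Delta_b\phi+2e^{-\phi}\|D^2_{ab}\phi\|_1\leq0,
\end{equation*}
where $\|\cdot\|_1$ is the sum of the singular values.

\begin{remark}
All the results above are finite dimensional. Theorem \ref{global} is global,
while Theorem \ref{main} and Corollary \ref{interp} are local. We do not know
whether \eqref{C0} alone implies Minty's theorem on a convex manifold of
arbitrary size.
\end{remark}

\end{document}
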